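# A SHORT PROOF OF SOFTMAX-INDUCED ILL-CONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse attention can make the loss of a softmax attention model badly conditioned near a global minimum. The main theorem of *Softmax-Induced Ill-Conditioning in Transformer Models* quantifies this effect by a lower bound on the condition number of the Hessian. We give a shorter proof, under the same hypotheses and with a better constant. The idea is to apply the softmax Jacobian to the values rather than to the key scores. The central matrix estimate of the original proof then becomes a one-line bound on a weighted average. The same formula also yields a lower bound that needs no subspace assumption on the keys.

## 1 INTRODUCTION

The speed of Gradient Descent near a minimizer is governed by the condition number of the Hessian. In attention models, this Hessian depends on the attention distribution itself. Ormaniec et al. (2025) expressed it through moments of that distribution. For a model with one tunable token, Anonymous (n.d.), hereafter the *source paper*, proved as its main result (Theorem 2) that

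$$\kappa(\boldsymbol H_p)\ \ge\ \Omega\!\left(\frac{a_I^2}{\rho_U^2+(n-s_{\min})a_U^2}\right). \tag{1}$$

Here $a_I$ is the least attention on an important token, $a_U$ is the greatest attention on an unimportant one, and $\rho_U$ measures how far important keys leak into a subspace $U$.

Most of the work in that proof goes into bounding the smallest eigenvalue. One must estimate $\boldsymbol u^\top\boldsymbol J\boldsymbol w$, where $\boldsymbol u$ contains the values, $\boldsymbol w$ contains key scores, and $\boldsymbol J$ is the softmax Jacobian. The source paper passes to $\|\boldsymbol J\boldsymbol w\|^2$ and expands it into a diagonal term, a rank-one term and a cross term. It splits each term between important and unimportant tokens, estimates the pieces, and recombines them. We ask:

*Can (1) be proved without estimating $\boldsymbol J\boldsymbol w$?*

### 1.1 Paper Contributions

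It can. The Jacobian subtracts an attention-weighted mean from the vector it acts on. Subtracting the mean of $\boldsymbol w$ mixes the two classes of tokens that the hypotheses separate. Subtracting the mean of $\boldsymbol u$ is harmless, since the centered values only need to be bounded.

1. We prove (1) from one scalar formula and two one-line estimates, one for each structural hypothesis. Appendix B contains the whole proof and uses no result of the source paper.
2. We obtain from the same formula a bound that diverges with sparsity even when $\rho_U$ stays positive.
3. We give two examples, showing that the constant in (1) must depend on the value margins and that the order of (1) is attained when $\rho_U=0$.

The proof in item 1 does not use items 2 and 3. We do not treat the source paper's separate theorem on overparameterized convergence.

**Notation.** An unmarked norm is Euclidean for vectors and spectral for matrices. For an index set $S$, the symbols $\boldsymbol w_S$ and $\boldsymbol K_S$ denote the corresponding entries and rows. The softmax map is $\phi$. For a positive semidefinite matrix, $\kappa=\lambda_{\max}/\lambda_{\min}$, with $\kappa=\infty$ if the matrix is singular.

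## 2 PRELIMINARIES

**Problem Setting.** The data are $\boldsymbol X_i\in\mathbb R^{n\times d}$ and $y_i\in\mathbb R$, for $i=1,\dots,N$. Given $\boldsymbol W\in\mathbb R^{d\times d}$ and $\boldsymbol v\in\mathbb R^d$, the keys are $\boldsymbol K_i=\boldsymbol X_i\boldsymbol W$ and the values are $\boldsymbol u_i=\boldsymbol X_i\boldsymbol v$. The predictions and the loss are

$$f_i(\boldsymbol p)=\phi(\boldsymbol K_i\boldsymbol p)^\top\boldsymbol u_i,\qquad \mathcal L(\boldsymbol p)=\frac1N\sum_{i=1}^N\ell(f_i(\boldsymbol p),y_i),$$

where $\ell(\cdot,y)$ is $m$-strongly convex, $L$-smooth and minimized at $y$.

**Assumption A.**

- (A1) *Training acts on $\boldsymbol p$ alone.*
- (A2) *Some $\boldsymbol p^\star$ satisfies $f_i(\boldsymbol p^\star)=y_i$ for all $i$.*
- (A3) *$\boldsymbol W$ is invertible.*

**The Hessian at a Minimum.** Put

$$\boldsymbol a_i=\phi(\boldsymbol K_i\boldsymbol p^\star),\qquad \mu_i=\boldsymbol a_i^\top\boldsymbol u_i,\qquad h_i=\ell''(\mu_i,y_i)\in[m,L].$$

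As in the source paper, these second derivatives are taken to exist. The softmax Jacobian at $\boldsymbol K_i\boldsymbol p^\star$ is $\boldsymbol J_i=\operatorname{diag}(\boldsymbol a_i)-\boldsymbol a_i\boldsymbol a_i^\top$, and the matrix in (1) is defined by

$$\boldsymbol H_p=\sum_{i=1}^N h_i\,\boldsymbol g_i\boldsymbol g_i^\top,\qquad \boldsymbol g_i=\boldsymbol K_i^\top\boldsymbol J_i\boldsymbol u_i=\nabla f_i(\boldsymbol p^\star). \tag{2}$$

By (A2), $\ell'(\mu_i,y_i)=0$, so the chain rule gives $\boldsymbol H_p=N\nabla^2\mathcal L(\boldsymbol p^\star)$.

## 3 MAIN RESULTS

### 3.1 The Condition Number under Sparse Attention

**Attention separation.** Each example has a nonempty proper subset $S_i\subset\{1,\dots,n\}$ of important tokens. Write $s_i=|S_i|$, $s_{\min}=\min_i s_i$, and

$$a_I=\min_i\min_{j\in S_i}a_{ij},\qquad a_U=\max_i\max_{j\notin S_i}a_{ij}.$$

**Assumption B.** *There are a nonzero subspace $U\subseteq\mathbb R^d$ and numbers $\rho_U\in[0,1)$ and $\delta_i\ge0$ such that, for every $i$:*

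- (B1) *$\|\boldsymbol K_{i,S_i}\boldsymbol x\|\le\rho_U\|\boldsymbol K_{i,S_i^c}\boldsymbol x\|$ for all $\boldsymbol x\in U$.*
- (B2) *$|u_{ij}-\mu_i|\ge\delta_i$ for all $j\in S_i$.*

Assumptions A and B are those of the source paper. The condition $U\ne\{0\}$ is implicit there, since its proof chooses a unit vector in $U$. With $\boldsymbol P_U$ the orthogonal projector onto $U$, define

$$\Sigma_U=\frac1N\sum_i\boldsymbol P_U\boldsymbol K_{i,S_i^c}^\top\boldsymbol K_{i,S_i^c}\boldsymbol P_U,\qquad R=\max_i\|\boldsymbol u_i\|,\qquad b=\frac1N\sum_i s_i^2\delta_i^4.$$

**Theorem 1** (Theorem 2 of the source paper, with an explicit constant). *Let Assumptions A and B hold. Either $\kappa(\boldsymbol H_p)=\infty$, or the denominators below are positive and*

$$\kappa(\boldsymbol H_p)\ \ge\ \frac{m\,b}{4LR^2\,\|\boldsymbol W^{-1}\boldsymbol v\|^2\,\lambda_{\max}(\Sigma_U)}\cdot\frac{a_I^2}{\rho_U^2+(n-s_{\min})a_U^2}. \tag{3}$$

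**Remark 1** (The constant). If $\|\boldsymbol X_i\|\le C$ for all $i$, then $R\le C\|\boldsymbol v\|$ and $\lambda_{\max}(\Sigma_U)\le C^2\|\boldsymbol W\|^2$. The first factor in (3) is therefore bounded below in terms of $m$, $L$, the $s_i$, the $\delta_i$, and norms of the data and parameters, with no further dependence on $n$ or $d$.

Lemmas 6 and 7 of the source paper give (3) with $7$ in place of $4$, so nothing is lost. In this comparison we read its constant $C_v$ as $R^2$, and we restore the factor $N$ that the normalization of $\Sigma_U$ requires at the end of the proof of its Lemma 7.

### 3.2 A Bound without Subspace Geometry

If $\rho_U>0$ is fixed, the second factor in (3) stays bounded as $a_U\to0$. Testing a different direction shows that the condition number still diverges.

**Proposition 1.** *Let Assumption A and (B2) hold. Either $\kappa(\boldsymbol H_p)=\infty$, or*

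$$\kappa(\boldsymbol H_p)\ \ge\ \frac{m\,b}{2LR^2\|\boldsymbol W^{-1}\boldsymbol v\|^2}\cdot\frac{a_I^2\|\boldsymbol p^\star\|^2}{\log^2 n},\qquad\text{where}\quad \|\boldsymbol p^\star\|\ge\frac{\log(a_I/a_U)}{2\max_i\|\boldsymbol K_i\|}.$$

**Interpretation.** Fix the loss and the sequence length. Suppose that the norms of $\boldsymbol X_i$, $\boldsymbol v$, $\boldsymbol W$ and $\boldsymbol W^{-1}$ stay bounded, and that $a_I$ and $b$ stay away from zero. Then $a_U\to0$ forces $\kappa(\boldsymbol H_p)\to\infty$, whether or not (B1) holds.

## 4 EXAMPLES

Both examples use $\ell(f,y)=\frac12(f-y)^2$, $\boldsymbol W=\boldsymbol I$, and labels generated by $\boldsymbol p^\star=\beta\boldsymbol e_1$ with $\beta>0$.

**The Constant Must Depend on the Margins.** Take $N=n=d=2$ and $\boldsymbol v=\boldsymbol e_1$. Both sequences have the important token $(1,0)$. The unimportant token is $(0,1)$ in one sequence and $(0,-1)$ in the other. Assumption B holds with $U=\operatorname{span}(\boldsymbol e_2)$, $\rho_U=0$ and $\delta_i=a_U$. The gradients are $a_Ia_U(1,\mp1)^\top$, so

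$$\boldsymbol H_p=2a_I^2a_U^2\boldsymbol I,\qquad \kappa(\boldsymbol H_p)=1,$$

although $a_I^2/a_U^2=e^{2\beta}$ is unbounded. The dependence on $\delta_i$, which also appears in the source paper's Lemma 6, is thus unavoidable.

**The Order Is Attained.** Take $N=d=3$, $n=t+2$ with $t\ge1$, $\boldsymbol v=\boldsymbol e_1+\boldsymbol e_2$ and $U=\operatorname{span}(\boldsymbol e_3)$. For each $(r,\sigma)\in\{(1,1),(1,-1),(2,1)\}$, form a sequence from the two important tokens $(1,\pm r,0)$ and $t$ unimportant copies of $(0,0,\sigma/\sqrt t)$. Let $\beta$ be large enough that $\tau:=ta_U\le\frac12$. Then $a_I\ge\frac14$, $\|\boldsymbol X_i\|^2\le11$, and Assumption B holds with $\rho_U=0$ and $\delta_i=\frac12$. The gradients are

$$(1-\tau)\,\boldsymbol D\,(1,r^2,-\sigma)^\top,\qquad \boldsymbol D=\operatorname{diag}(\tau,1,\tau/\sqrt t).$$

The three vectors $(1,r^2,-\sigma)$ are linearly independent. Hence $\boldsymbol H_p=(1-\tau)^2\boldsymbol D\boldsymbol G\boldsymbol D$ for a fixed positive definite $\boldsymbol G$, and

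$$\kappa(\boldsymbol H_p)\le\kappa(\boldsymbol G)\frac{t}{\tau^2}\le16\,\kappa(\boldsymbol G)\frac{a_I^2}{(n-2)a_U^2}.$$

This matches (3) up to an absolute constant, uniformly in $n$ and $\beta$.

## 5 CONCLUSION

Once the Jacobian is applied to the values, each gradient is a sum of keys weighted by attention and by centered values. Along one direction this sum is a variance, which (B2) keeps large. Along $U$ it is controlled by an average of absolute key scores, which (B1) and sparsity keep small. Comparing the two proves the condition number bound. Like the original theorem, the result is local and concerns a model with a single tunable token.

## REFERENCES

Anonymous. Softmax-induced ill-conditioning in transformer models. Manuscript under double-blind review, n.d.

Enes Arda, Semih Cayci, and Atilla Eryilmaz. Finite-time analysis of gradient descent for shallow transformers. *arXiv:2601.16514*, 2026.

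Seyed Morteza Emadi. Exact attention sensitivity and the geometry of transformer stability. *arXiv:2602.18849*, 2026.

Weronika Ormaniec, Felix Dangel, and Sidak Pal Singh. What does it mean to be a transformer? Insights from a theoretical Hessian analysis. In *International Conference on Learning Representations*, 2025.

## A RELATED WORK

**The Original Proof.** The only earlier proof of (1) that we know is Appendix G of Anonymous (n.d.). We take from it the two test directions, $\boldsymbol W^{-1}\boldsymbol v$ and a vector in $U$, together with the variance estimate for the first (its Lemma 6), which we reprove below. Our contribution is estimate (7), which replaces the three-term analysis of its Lemma 7. Its Appendices G.1 and G.2 relate $\boldsymbol H_p$ to dynamics on a product of simplices and are not needed for the inequality.

**Attention Moments.** The covariance form of the softmax derivative, which underlies (4), is standard. Ormaniec et al. (2025) relate the self-attention Hessian to centered attention moments and note that its query–key part vanishes for one-hot attention. Our first example is an instance of that effect in which all eigenvalues shrink together.

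**Bounds on the Softmax Jacobian.** Arda et al. (2026) use the bound $\|\boldsymbol J\|_{\infty\to1}\le2$, and Emadi (2026) computes this norm exactly. Estimate (7) uses the elementary entrywise inequality behind the former bound. It keeps the weight $a_{ij}$ on each entry, so that small attention weights remain visible.

## B PROOF OF THEOREM 1

*Proof.* Assume $\boldsymbol H_p$ is nonsingular, since otherwise $\kappa(\boldsymbol H_p)=\infty$. The $j$-th entry of $\boldsymbol J_i\boldsymbol u_i$ is $a_{ij}(u_{ij}-\mu_i)$, and these entries sum to zero. By (2), for every $\boldsymbol x$,

$$\boldsymbol x^\top\boldsymbol H_p\boldsymbol x=\sum_i h_i(\boldsymbol g_i^\top\boldsymbol x)^2,\qquad \boldsymbol g_i^\top\boldsymbol x=\sum_j a_{ij}(u_{ij}-\mu_i)(\boldsymbol K_i\boldsymbol x)_j. \tag{4}$$

**A steep direction.** Let $\boldsymbol z=\boldsymbol W^{-1}\boldsymbol v$, so that $\boldsymbol K_i\boldsymbol z=\boldsymbol u_i$. By the zero-sum property and (B2),

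$$\boldsymbol g_i^\top\boldsymbol z=\sum_j a_{ij}(u_{ij}-\mu_i)^2\ \ge\ s_ia_I\delta_i^2. \tag{5}$$

Squaring and summing in (4) gives

$$\lambda_{\max}(\boldsymbol H_p)\,\|\boldsymbol z\|^2\ \ge\ mNb\,a_I^2. \tag{6}$$

**A flat direction.** Let $\boldsymbol x\in U$ be a unit vector and put $\boldsymbol w=\boldsymbol K_i\boldsymbol x$. Since $\mu_i$ is an average of the entries of $\boldsymbol u_i$, we have $|u_{ij}-\mu_i|\le\max_k|u_{ij}-u_{ik}|\le\sqrt2R$. The weights on $S_i$ sum to at most $1$, and every other weight is at most $a_U$. Thus

$$|\boldsymbol g_i^\top\boldsymbol x|\ \le\ \sqrt2R\big(\|\boldsymbol w_{S_i}\|_\infty+a_U\|\boldsymbol w_{S_i^c}\|_1\big)\ \le\ \sqrt2R\big(\rho_U+\sqrt{n-s_{\min}}\;a_U\big)\|\boldsymbol K_{i,S_i^c}\boldsymbol x\|, \tag{7}$$

where the last step uses (B1) and Cauchy–Schwarz. Square and sum in (4), using $(\alpha+\gamma)^2\le2(\alpha^2+\gamma^2)$ and $\sum_i\|\boldsymbol K_{i,S_i^c}\boldsymbol x\|^2=N\boldsymbol x^\top\Sigma_U\boldsymbol x$:

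$$0<\lambda_{\min}(\boldsymbol H_p)\ \le\ 4LNR^2\,\lambda_{\max}(\Sigma_U)\big(\rho_U^2+(n-s_{\min})a_U^2\big). \tag{8}$$

In particular $R>0$, so $\boldsymbol z\neq0$. Dividing (6) by (8) gives (3). □

## C PROOF OF PROPOSITION 1

*Proof.* Again assume $\boldsymbol H_p$ is nonsingular. The scores $(\boldsymbol K_i\boldsymbol p^\star)_j$ differ from $\log a_{ij}$ by a constant independent of $j$. This constant cancels in (4) by the zero-sum property. The entropy of a distribution on $n$ points is at most $\log n$, so

$$|\boldsymbol g_i^\top\boldsymbol p^\star|=\Big|\sum_j a_{ij}(u_{ij}-\mu_i)\log a_{ij}\Big|\le\sqrt2R\sum_j a_{ij}\log\frac1{a_{ij}}\le\sqrt2R\log n.$$

Therefore $\lambda_{\min}(\boldsymbol H_p)\|\boldsymbol p^\star\|^2\le2LNR^2\log^2n$. Combining this with (6), which did not use (B1), proves the first inequality.

For the second, choose any $i$, any $j\in S_i$ and any $k\notin S_i$. Then

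$$\log\frac{a_I}{a_U}\le\log\frac{a_{ij}}{a_{ik}}=(\boldsymbol K_i\boldsymbol p^\star)_j-(\boldsymbol K_i\boldsymbol p^\star)_k\le2\|\boldsymbol K_i\|\,\|\boldsymbol p^\star\|.\qquad\square$$
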